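# A Gradient TD Algorithm at the Square Root of the Condition Number: Nearly Optimal Convergence Rates under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Temporal Difference (GTD) algorithms find the off-policy TD solution with $O(d)$ computation per transition, where $d$ is the number of features. They gain stability from a normal equation, which squares the condition number. Least-squares TD (LSTD) is unaffected by the conditioning of the features, but it stores a $d\times d$ matrix.

This paper determines how many samples it costs to do without that matrix, up to an arbitrarily small loss in the exponent. Let $\kappa$ be the condition number of the feature covariance, $s$ the smallest singular value of the whitened TD matrix, and $\nu$ the noise level. We give an algorithm, Leapfrog GTD, with one step-size and $O(d)$ time and memory per transition. Under a fourth-moment condition, it reaches error $\epsilon$ after

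$$O\Big(d\Big(\frac{\sqrt\kappa}{s}+\frac1{s^2}\Big)\log\frac1\epsilon+\frac{d\nu^2}{s^2\epsilon^2}\Big)$$

independent transitions. Our main result is a nearly matching lower bound. For every $\eta>0$, **every** algorithm that keeps $d^{2-\eta}$ bits between transitions needs $d(\sqrt\kappa/s)^{1-\eta}$ of them, for $\sqrt\kappa/s$ between a constant and a small power of $d$. The form and the running time of its update are unrestricted. At discount zero, the result shows that accelerated SGD is nearly optimal for least squares among all algorithms with this much memory.

## 1. Introduction

In off-policy learning, an agent evaluates one policy from data gathered by another. With linear function approximation, TD(0) can diverge on such data (Baird, 1995). There are two classical remedies. LSTD (Bradtke and Barto, 1996) estimates a linear system and solves it, using memory quadratic in the number of features. The GTD family (Sutton et al., 2008, 2009) reaches the same solution with linear memory, but often much more slowly.

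Yao (2023) asked for a GTD algorithm with linear complexity, one step-size and much faster convergence. His Impression GTD draws the two factors of the gradient from independent mini-batches. He also observed that the normal equation squares the condition number, and that GTD2 and TDC act as stochastic preconditioners. These observations raise a question. With independent batches, preconditioning and a modest buffer all allowed, how fast can such an algorithm be?

We seek an algorithm with the following properties:

1. It converges to the TD solution off-policy.
2. Its time and memory per transition are $O(d)$, buffers included.
3.  It has one step-size.
4. Its statistical error is minimax optimal.
5. No algorithm of comparable memory is substantially faster.

The last property is the difficult one. A competitor may store transitions, sketch matrices or encode the past in any other way. Since transitions are independent, we also cannot slow it down by choosing the order of the data.

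Section 2 gives the setting and reviews earlier work. Section 3 presents Leapfrog GTD. Section 4 defines limited-memory algorithms and the problem that is hard for them. Section 6 concludes.

The theoretical results are in Section 5. Theorem 1 is the convergence rate. Theorem 2 bounds how quickly a limited memory can carry a vector through a chain of unknown rotations. Theorem 3 turns this into the lower bound for policy evaluation. Together they show that, in the range of Theorem 3, saving memory costs about $d\sqrt\kappa/s$ samples. This cost is essentially the same from nearly linear memory up to nearly quadratic memory.

## 2. Background, Related Work & Discussions

### 2.1 MDP and the TD solution

A transition is a triple $(\phi,r,\phi')$. Here $\phi\in\mathbb R^d$ is the feature vector of a state from an arbitrary sampling distribution. The reward $r$ and the next feature vector $\phi'$ follow the target policy. Transitions are i.i.d., as when each is drawn from a separate episode. Any law on triples arises in this way, by taking the feature vectors as the states.

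For a discount $\gamma\in[0,1)$, define

$$\psi=\gamma\phi'-\phi,\qquad \delta(\theta)=r+\psi^\top\theta,\qquad A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[\phi r].$$

The TD solution $\theta^*$ solves $A\theta^*+b=0$. We also use

$$C=\mathbb E[\phi\phi^\top],\qquad H=\mathbb E[\phi\phi^\top+\psi\psi^\top],\qquad \|v\|_H^2=v^\top Hv.$$

Since $H\succeq C$, the quantity $\|\theta-\theta^*\|_H$ bounds the root mean squared difference between the two value predictions. An estimate $\hat\theta$ has *error* $\epsilon$ if $\mathbb E\|\hat\theta-\theta^*\|_H^2\le\epsilon^2$.

### 2.2 The NEU objective, the MSPBE objective and conditioning

GTD and Impression GTD minimize the NEU objective $\|A\theta+b\|^2$. GTD2 and TDC minimize the MSPBE objective $\|A\theta+b\|_{C^{-1}}^2$. The speed of both depends on the features and on the dynamics. The next assumption separates the two effects.

**Assumption 1.** For known $\alpha>0$, $\kappa\ge1$, $s\in(0,1]$, $\chi$ and $\nu$:

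- (a) $I/\kappa\preceq\alpha H\preceq I$.
- (b) $\sigma_{\min}(H^{-1/2}AH^{-1/2})\ge s$.
- (c) With $\mathrm{lev}=\|\phi\|_{H^{-1}}^2+\|\psi\|_{H^{-1}}^2$,
$$\mathbb E[\mathrm{lev}\cdot(\phi\phi^\top+\psi\psi^\top)]\preceq\chi H,\qquad \mathbb E[\mathrm{lev}\cdot\delta(\theta^*)^2]\le\chi\nu^2.$$
- (d) $\|\theta^*\|_H\le1$.

Condition (c) is the usual fourth-moment condition of stochastic least squares. It forces $\chi\ge d$, and centered jointly Gaussian data satisfy it with $\chi=3d$ and $\nu^2=\mathbb E\delta(\theta^*)^2$. Let $\mathcal P(d,\kappa,s,\nu)$ be the class of problems with at most $d$ features that satisfy Assumption 1 with $\chi=8d$.

The number $1/s$ plays the role of the horizon. Suppose $\mathbb E[\phi'\phi'^\top]\preceq C$, as holds on-policy. Then $H\preceq5C$, and Cauchy–Schwarz gives

$$-\theta^\top A\theta\ge(1-\gamma)\|\theta\|_C^2\ge\tfrac{1-\gamma}{5}\|\theta\|_H^2. \tag{1}$$

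So (b) holds with $s=(1-\gamma)/5$. In general, (b) allows $A$ to be indefinite.

### 2.3 Related work

**Rates of GTD.** Liu et al. (2015) and Dalal et al. (2020) gave finite-sample bounds. Xu and Liang (2021) and Li et al. (2024) analyzed TDC. Their bounds depend on the smallest eigenvalues through polynomials of high degree. The linear rate stated by Yao (2023) requires on the order of $\mathrm{cond}(A)^2$ mini-batch updates, and $\mathrm{cond}(A)$ can be of order $\kappa/s$. Qian and Zhang (2025) analyzed the corresponding two-sample update on Markovian data.

For on-policy learning, Li, Lan and Pananjady (2023) obtained instance-optimal error, with a transient cost at least linear in $1/\lambda_{\min}(C)$. Their iteration lower bound restricts the iterates to a linear span. For off-policy LSTD, see Perdomo et al. (2022) and Amortila et al. (2026).

**Acceleration.** For least squares, which is the case $\gamma=0$, Jain et al. (2018) obtained the $d\sqrt\kappa$ rate. Our inner solver is the averaged unit-momentum method studied by Dieuleveut et al. (2017). Our outer loop uses the energy conserved by alternating descent-ascent (Bailey et al., 2020), with averaging and restarts (Applegate et al., 2023). What is new in Theorem 1 is their combination and the resulting off-policy rate.

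**Memory lower bounds.** Raz (2016) showed that learning parities needs quadratic memory or exponentially many samples. The closest work to ours is by Sharan, Sidford and Valiant (2019). They proved that isotropic regression with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ samples. They conjectured that ill-conditioning forces a polynomial dependence on $\kappa$. Theorem 3 proves such a dependence, with the optimal exponent, for features that are mixtures of Gaussians. It does not settle the case of a single Gaussian.

Other quadratic-memory barriers concern adversarially ordered streams (Dagan et al., 2019) or nonsmooth optimization oracles (Marsden et al., 2022; Blanchard, 2024). Chiplunkar et al. (2022) studied path following in nearly random streams of graph edges.

Our hard instance combines Nesterov's (2004) chain with pointer chasing (Nisan and Wigderson, 1993). Using hypercontractivity to limit what a short message reveals follows Gavinsky et al. (2007). Integration by parts for Haar measure is also standard. To our knowledge, its use to assign times to the links of a chain is new, as is the recursive expansion in Theorem 2.

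## 3. Leapfrog GTD

Write $\mathbf{avg}_m[\cdot]$ for an average over $m$ fresh transitions. Each average below is a single vector, accumulated as the transitions arrive. Every call uses new transitions, which is the independence sampling of Yao (2023).

**Algorithm 1 (Leapfrog GTD).** For a target error $\epsilon\in(0,1/2]$, set

$$K=\lceil10/s\rceil,\qquad J=\lceil20\sqrt\kappa\rceil+400K,\qquad i_{\max}=\lceil\log_2(2/\epsilon)\rceil,$$

$$m_i=\Big\lceil\chi J+2^{\,i-i_{\max}}\,\frac{800\chi\nu^2}{Ks^2\epsilon^2}\Big\rceil.$$

Start from $\theta=0$. For each phase $i=1,\dots,i_{\max}$:

1. Set $u\leftarrow0$ and $\bar\theta\leftarrow0$.
2. Repeat the following $K$ times:
$$\begin{aligned}
\bar\theta&\leftarrow\bar\theta+\theta/K,\\
u&\leftarrow u+\mathrm{Solve}\big(\mathbf{avg}_{m_i}[\delta(\theta)\phi]\big),\\
\theta&\leftarrow\theta-\mathrm{Solve}\big(\mathbf{avg}_{m_i}[(\phi^\top u)\psi]\big).
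\end{aligned}$$
3. Set $\theta\leftarrow\bar\theta$.

The output is the final $\theta$.

The routine $\mathrm{Solve}(g)$ starts from $v_{-1}=v_0=0$ and iterates

$$\tilde v_t=2v_t-v_{t-1},\qquad v_{t+1}=\tilde v_t-\alpha\Big(\mathbf{avg}_{\lceil18\chi\rceil}\big[(\phi^\top\tilde v_t)\phi+(\psi^\top\tilde v_t)\psi\big]-g\Big).$$

It returns $(v_1+\dots+v_J)/J$.

If $u$ were reset at every step and $\mathrm{Solve}$ were multiplication by a scalar, step 2 would be mini-batch Impression GTD. Keeping $u$ makes the mean dynamics an oscillation about $\theta^*$, which averaging removes in $O(1/s)$ steps. The routine $\mathrm{Solve}$ is a preconditioner. It only needs to approximate $H^{-1}$ within a constant factor in expectation.

The only step-size is $\alpha$. The other parameters are loop lengths and batch sizes. The algorithm stores a constant number of vectors.

## 4. Limited-Memory Policy Evaluation

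An *$M$-bit algorithm* reads $N$ transitions one at a time. Between transitions, its state takes at most $2^M$ values. The next state is an arbitrary measurable function of the current state, the transition, the time and an unlimited random seed. The output is a function of the final state and the seed.

With $M=d^{2-\eta}$, this permits a replay buffer of nearly $d^{1-\eta}$ transitions or a preconditioner of similar rank. It also permits unlimited computation on what is stored.

**The rotation chain.** Fix $n\ge50$, $k=\lfloor n/50\rfloor$, $\sigma\in(0,1)$ and $\varrho=\sqrt{1-\sigma^2}$. Let $U_1,\dots,U_L$ be independent, uniformly random $n\times n$ orthogonal matrices. For a fixed unit vector $x_0$, put $x_j=U_jx_{j-1}$. We call $j$ a *level*.

A *protocol* runs for $T$ rounds. In round $\tau$ it sees, for every level $j$, the matrices

$$G_{\tau j}\qquad\text{and}\qquad Y_{\tau j}=U_j(\varrho\,G_{\tau j}+\sigma Z_{\tau j}).$$

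All $G_{\tau j},Z_{\tau j}\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. From these data and its previous state $z_{\tau-1}$, the protocol computes an $M$-bit state $z_\tau$. At the end it outputs $w=w(z_T)$ with $\|w\|\le1$. Its goal is to make $\mathbb E[w^\top x_L]$ large. By conditioning on the seed, it suffices to bound deterministic protocols.

For small $\sigma$, a constant number of rounds determines every $U_j$ accurately. With little memory, one can instead compute $x_1$, then $x_2$, and so on, in about $L$ rounds. We will show that this is nearly the best possible.

## 5. Analysis

### 5.1 The convergence rate

**Lemma 1.** Under Assumption 1, there is a symmetric matrix $W$ with $0.9H^{-1}\preceq W\preceq1.1H^{-1}$ such that, for every $g$,

$$\mathbb E\,\mathrm{Solve}(g)=Wg,\qquad \mathbb E\|\mathrm{Solve}(g)-Wg\|_H^2\le\frac{16}{J}\|g\|_{H^{-1}}^2.$$

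*Proof.* The iteration is $v_{t+1}=(I-\alpha H)\tilde v_t+\alpha(g-\xi_t)$, where the $\xi_t$ are martingale differences. By Cauchy–Schwarz and (c),

$$\mathbb E\|\xi_t\|_{H^{-1}}^2\le\mathbb E\|\tilde v_t\|_H^2/18.$$

Take an eigenvalue $\lambda=\sin^2\omega$ of $\alpha H$, with $\omega\in(0,\pi/2]$. The characteristic roots of the recursion are $\mu=e^{\mathrm i\omega}\cos\omega$ and its conjugate. In this eigendirection,

$$v_t=\sum_{l<t}c_{t-l}\,\alpha(g-\xi_l),\qquad c_t=\cos^{t-1}\omega\,\frac{\sin t\omega}{\sin\omega},\qquad \lambda\sum_{l=1}^tc_l=1-\operatorname{Re}\mu^t.$$

Since $|\mu|^2=1-\lambda$ and $|1-\mu|=\sqrt\lambda$, we have

$$\lambda^2\sum_{t\ge1}c_t^2\le1,\qquad \Big|\lambda\sum_{l=1}^tc_l\Big|\le2,\qquad \Big|\frac1J\sum_{t=1}^J\mu^t\Big|\le\frac{2\sqrt\kappa}{J}\le0.1. \tag{2}$$

The third inequality gives the claim about the mean.

Let $X=\sum_{t=1}^J\mathbb E\|v_t\|_H^2$ and $\Xi=\sum_{t=0}^{J-1}\mathbb E\|\xi_t\|_{H^{-1}}^2$. Then $\Xi\le9X/18$. The first two inequalities of (2) give $X\le4J\|g\|_{H^{-1}}^2+\Xi$. Hence $\Xi\le4J\|g\|_{H^{-1}}^2$. By the second inequality again, the variance of the returned average is at most $4\Xi/J^2$. ∎

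**Theorem 1 (Rate of Leapfrog GTD).** Under Assumption 1, Algorithm 1 has error $\epsilon$. It uses $O(d)$ operations per transition, stores $O(d)$ numbers, and reads

$$O\Big(\chi\Big(\frac{\sqrt\kappa}{s}+\frac1{s^2}\Big)\log\frac1\epsilon+\frac{\chi\nu^2}{s^2\epsilon^2}\Big)$$

transitions.

*Proof.* Consider one phase, with batch size $m$. Put

$$e=W^{-1/2}(\theta-\theta^*),\qquad p=W^{-1/2}u,\qquad y=(e,p),\qquad B=W^{1/2}AW^{1/2}.$$

Cauchy–Schwarz gives $\|H^{-1/2}AH^{-1/2}\|\le1$. So the singular values of $B$ lie in $[0.9s,1.1]$. The two updates are

$$p\leftarrow p+Be+\xi,\qquad e\leftarrow e-B^\top p+\xi',$$

with conditionally centered noise.

Let $g$ be the batch average in the first update. Given the past, $\|\mathbb Eg\|_{H^{-1}}\le\|\theta-\theta^*\|_H$, and (c) gives

$$\mathbb E\|g-\mathbb Eg\|_{H^{-1}}^2\le\frac{2\chi}{m}\big(\|\theta-\theta^*\|_H^2+\nu^2\big).$$

By Lemma 1, and since $J\ge20$ and $m\ge\chi J$,

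$$\mathbb E\|\xi\|^2\le\frac{18}{J}\mathbb E\|g\|_{H^{-1}}^2+1.1\,\mathbb E\|g-\mathbb Eg\|_{H^{-1}}^2\le\frac{25}{J}\|y\|^2+v,\qquad v=\frac{4\chi\nu^2}{m}.$$

The same argument gives this bound for $\xi'$.

Define $\mathcal E_\pm(y)=\|y\|^2\pm p^\top Be$. Both lie between $0.45\|y\|^2$ and $1.55\|y\|^2$. Without noise, direct expansion shows that $\mathcal E_-$ after the first update equals $\mathcal E_+$ before it. Likewise, $\mathcal E_+$ after the second update equals $\mathcal E_-$ before it. So any run of consecutive noiseless updates has operator norm at most $2$.

Let $Y$ be the maximum of $\mathbb E\|y\|^2$ over the phase, given its initial error $e_0$. Orthogonality of the noise terms gives

$$Y\le4\|e_0\|^2+8K(25Y/J+v).$$

As $J\ge400K$, we get $Y\le8\|e_0\|^2+16Kv$.

Summing the updates of $p$ gives $KB\bar e=p_K-\sum\xi$, where $\bar e$ is the error of $\bar\theta$. Therefore

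$$\mathbb E\|\bar e\|^2\le\frac{2Y+2K(25Y/J+v)}{0.81s^2K^2}\le\frac{17\|e_0\|^2+36Kv}{0.81s^2K^2}\le\frac{\|e_0\|^2}{4}+\frac{180\chi\nu^2}{Ks^2m}.$$

Iterating over the phases,

$$\mathbb E\|\hat\theta-\theta^*\|_H^2\le1.1\Big(\frac{4^{-i_{\max}}}{0.9}+\frac{360}{800}\epsilon^2\Big)\le\epsilon^2.$$

The number of transitions is $\sum_i2K(m_i+J\lceil18\chi\rceil)$, which has the stated order. ∎

### 5.2 The lower bound for the rotation chain

Integration by parts attributes the output's dependence on $U_j$ to individual rounds. Limited memory forces these rounds to be in order along the chain. A single round cannot account for many consecutive levels. With too few rounds, these constraints leave almost no correlation.

Put

$$S_{\tau j}=Z_{\tau j}G_{\tau j}^\top-G_{\tau j}Z_{\tau j}^\top.$$

Let $P_{\tau j}$ be the orthogonal projection onto the span of the $2k$ columns of $G_{\tau j}$ and $Z_{\tau j}$. For $\Pi=I$ or $\Pi=I-P_{\tau_0j}$, put

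$$c_\Pi=\frac{\varrho}{\sigma(\operatorname{rank}\Pi-1)}\le\frac{2}{\sigma n}.$$

**Lemma 2 (Integration by parts).** Fix a level $j$ and one of these matrices $\Pi$. Let the matrix $R$ and the vector $v$ depend only on the variables $U,G,Z$ of other levels, with $\mathbb E[\|R\|\|v\|]<\infty$. Then

$$\mathbb E[w^\top R\,U_j\Pi\,v]=\sum_{\tau=1}^T\mathbb E[w^\top R\,(c_\Pi U_j\Pi S_{\tau j}\Pi)\,v].$$

If $\Pi=I-P_{\tau_0j}$, the term $\tau=\tau_0$ is zero.

*Proof.* Drop the index $j$. Condition on the other levels and on all $G_\tau$. If $\Pi\ne I$, also condition on $Z_{\tau_0}$ and omit $\tau_0$ from the sums below. The omitted term is zero because $\Pi S_{\tau_0}\Pi=0$.

The remaining observations have density

$$p(Y\mid U)\propto\exp\Big(-\frac1{2\sigma^2}\sum_\tau\|Y_\tau-\varrho UG_\tau\|_F^2\Big).$$

Let $\Omega=\Pi\Omega\Pi$ be skew-symmetric. The map $U\mapsto Ue^{t\Omega}$ preserves Haar measure. If $\Pi\neq I$, it also leaves $Y_{\tau_0}$ unchanged. So for every coordinate $w_l$, the integral

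$$\iint w_l\,Ue^{t\Omega}\,p(Y\mid Ue^{t\Omega})\,dY\,dU$$

is constant in $t$. We may differentiate under the integral, since $w$ is bounded and the density is Gaussian. At $t=0$ this gives

$$\mathbb E\Big[w_l\Big(U\Omega+\frac\varrho\sigma\sum_\tau\langle Z_\tau G_\tau^\top,\Omega\rangle U\Big)\Big]=0.$$

Let $(e_a)$ be an orthonormal basis of the range of $\Pi$. Take $\Omega=e_ae_b^\top-e_be_a^\top$, multiply on the right by $e_ae_b^\top$, and sum over $a,b$. The first term becomes $-(\operatorname{rank}\Pi-1)U\Pi$. The second becomes $(\varrho/\sigma)\sum_\tau U\Pi S_\tau\Pi$. Since $R$ and $v$ are fixed by the conditioning, the claim follows by linearity. ∎

A *word* is a vector $X=F_L\cdots F_1x_0$ in which each factor $F_j$ is of one of three kinds:

- a *blank*, $U_j$;
- a *projection*, $U_jP_{\tau j}$;
- a *probe at time $\tau$*, $c_\Pi U_j\Pi S_{\tau j}\Pi$, where $\Pi=I$ or $\Pi=I-P_{\tau_0j}$ with $\tau_0\ne\tau$.

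A *pair* consists of projections at two adjacent levels. A word has $r$ *valleys* if it has probes at levels $j_1<j_1'<\dots<j_r<j_r'$ such that

$$\mathrm{time}(j_i')<\mathrm{time}(j_i)\quad(i\le r),\qquad \mathrm{time}(j_i')<\mathrm{time}(j_{i+1})\quad(i<r).$$

We need the following Gaussian estimates, proved in Appendix A.1.

**Lemma 3.**

- (a) $\mathbb E\|G_{\tau j}\|\le\frac87\sqrt n$, $\ \mathbb E\|S_{\tau j}\|\le3n$, and $\ \mathbb E\|P_{\tau',j+1}U_jP_{\tau j}\|\le\frac12$.
- (b) Let $Z_1,\dots,Z_q$ be independent standard Gaussian matrices. Let $z$ be a function of them with at most $2^M$ values, where $M\ge1$. Then
$$\mathbb E\big\|\mathbb E[Z_1\otimes\dots\otimes Z_q\mid z]\big\|_F^2\le(4M)^q.$$

The next lemma is the only place where the memory bound is used.

**Lemma 4 (Valleys are costly).** If a word $X$ has $m$ probes, $r$ valleys and $o$ disjoint pairs, then

$$|\mathbb E[w^\top X]|\le(6/\sigma)^m\,2^{-o}\,(\sqrt M/n)^r.$$

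*Proof.* Call the probes at the levels $j_i$ *high* and those at the levels $j_i'$ *low*. Let $S_i$ be the skew matrix of the $i$th high probe. Let $S_i',G_i',Z_i'$ belong to the $i$th low probe.

Let $\mathcal G$ be generated by all the variables $U,G,Z$, except the matrices $(G,Z)$ of the high probes and the matrices $Z_i'$. Then

$$X=Q_rS_r\cdots Q_1S_1v,\qquad Q_i=R_{2i}S_i'R_{2i-1},\qquad v=R_0x_0,$$

with $\mathcal G$-measurable matrices $R_0,\dots,R_{2r}$. We work conditionally on $\mathcal G$. Each $Q_i$ is linear in $Z_i'$, and

$$\|Q_i\|_F\le\omega_i\|Z_i'\|_F,\qquad \omega_i=2\|R_{2i}\|\|R_{2i-1}\|\|G_i'\|.$$

Let $\mathcal H$ be generated by $\mathcal G$, the high matrices and all the states $z_1,\dots,z_T$. Fix the high matrices. The event that the states take prescribed values is then an intersection of $T$ events. The $\tau$th of them involves only the $Z_i'$ of round $\tau$.

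Thus, given $\mathcal H$, the low matrices of different rounds are independent. Moreover, the tensor

$$B_\tau=\mathbb E\Big[\bigotimes_{i:\ \mathrm{time}(j_i')=\tau}Q_i\ \Big|\ \mathcal H\Big]$$

depends only on $z_{\tau-1}$, $z_\tau$ and the high matrices of round $\tau$. An empty product equals $1$. By multilinearity, $\mathbb E[X\mid\mathcal H]$ is obtained from $v$, the $B_\tau$ and the $S_i$ by summing over their shared indices.

Build this contraction in time order. Let $N_\tau$ be the contraction of $v$, of $B_1,\dots,B_\tau$, and of the $S_i$ with time at most $\tau$, leaving all other indices free. Then $N_0=v$ and $N_T=\mathbb E[X\mid\mathcal H]$.

Each $S_i$ shares its indices with $Q_i$ and with $Q_{i-1}$, or with $v$ when $i=1$. By the definition of valleys, both neighbors have strictly earlier times. Hence

$$N_\tau=N_\tau'\otimes B_\tau,$$

where $N_\tau'$ is $N_{\tau-1}$ contracted against both indices of each $S_i$ with time $\tau$.

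First condition on the earlier rounds and on the high matrices of round $\tau$. This fixes $N_\tau'$ and $z_{\tau-1}$. Lemma 3(b) bounds the conditional mean of $\|B_\tau\|_F^2$ by the product of $4M\omega_i^2$ over the low probes of that round.

Next average over the high matrices of round $\tau$, which are independent of $N_{\tau-1}$ and of each other. The entries of $ZG^\top$ are centered and uncorrelated, with variance $k$. So each contraction against an $S_i$ multiplies the mean squared Frobenius norm by at most $4k$. Altogether,

$$\mathbb E[\|N_T\|^2\mid\mathcal G]\le\|v\|^2\prod_{i=1}^r16kM\omega_i^2.$$

Since $w$ is $\mathcal H$-measurable and $\|w\|\le1$,

$$|\mathbb E[w^\top X]|\le(8\sqrt{kM})^r\ \mathbb E\Big[\prod_{l=0}^{2r}\|R_l\|\prod_{i=1}^r\|G_i'\|\Big].$$

The product of the $\|R_l\|$ is at most $(2/(\sigma n))^m$, times $\|S\|$ for each of the other $m-2r$ probes, times $\|PUP\|$ for each pair. These factors and the $\|G_i'\|$ involve disjoint sets of levels, so they are independent. Lemma 3(a) now gives the bound

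$$\Big(\frac2{\sigma n}\Big)^m(3n)^{m-2r}\,2^{-o}\Big(\frac{64}{7}\sqrt{knM}\Big)^r.$$

The claim follows from $\sqrt k\le\sqrt n/7$. ∎

Each probe costs a factor $6/\sigma$, and summing over its time costs a factor $T$. So we cannot afford to probe every level. The next proof keeps the number of probes proportional to the number of obstructions that they expose.

**Theorem 2 (The rotation chain).** Let $f\ge2$ and $h\ge1$ be integers. Set

$$T=f^h,\qquad \Lambda\ge(6T/\sigma)^f,\qquad \ell=2\lceil\log_2(16\Lambda)\rceil+1,\qquad L=\ell(f+1)^h-1.$$

If $1\le M\le n^2/(16\ell\Lambda^2)^4$, then every $T$-round protocol with $M$-bit states satisfies

$$|\mathbb E[w^\top x_L]|\le\frac1{8\Lambda}.$$

*Proof.* Place fictitious probes at level $0$ with time $1$ and at level $L+1$ with time $T$. They are not factors of any word.

A *window of height $i$* consists of two probes that are $\ell(f+1)^i$ levels apart and have only blanks between them. Their times $\tau_0,\tau_1$, in order of level, must satisfy $0\le\tau_1-\tau_0<f^i$. The all-blank word $x_L$ is a single window of height $h$.

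*Step 1: expansion.* We process windows by two rules. By Lemma 2, each rule replaces $\mathbb E[w^\top X]$ by an equal sum over new words.

- **Height $i\ge1$.** Apply Lemma 2 with $\Pi=I$ at the $f$ equally spaced interior levels. This produces $T^f$ words. In a word where the $f+2$ times, endpoints included, fail to be nondecreasing, call the window *broken* and leave it. In any other word, the $f+1$ time gaps are nonnegative and sum to less than $f^i$. At least two of them are then less than $f^{i-1}$. Process the first two as windows of height $i-1$.

- **Height $0$.** Here $\tau_0=\tau_1$. Visit the $\ell-1$ interior levels in order. At level $j$, write $U_j=U_jP_{\tau_0j}+U_j(I-P_{\tau_0j})$. Lemma 2 turns the second term into $T-1$ words, each with a probe at a time other than $\tau_0$. In those words, call the window broken and leave it. For the first term, move on to the next level. The one word in which the window never breaks gains $(\ell-1)/2$ pairs.

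*Step 2: broken windows give valleys.* Consider a final word with $b$ broken windows. These windows have disjoint interiors. By construction, the times of their endpoints are nondecreasing along the chain.

Take a broken window with endpoint times $\tau_0\le\tau_1$, and list its probes by level, endpoints included. Let $j$ be the first probe whose time exceeds that of its successor. Let $j'$ be a probe of least time among those after $j$. Then

$$\mathrm{time}(j')<\mathrm{time}(j),\qquad \mathrm{time}(j)\ge\tau_0,\qquad \mathrm{time}(j')\le\tau_1.$$

The strict inequality shows that neither probe is fictitious.

Say the window is of type I if $\mathrm{time}(j)>\tau_0$. Otherwise it is of type II, and then $\mathrm{time}(j')<\tau_0$. Take a window of the same type further along the chain, with first endpoint time $\tilde\tau_0$ and first chosen probe $\tilde\jmath$. Then

$$\text{type I:}\quad \mathrm{time}(j')\le\tau_1\le\tilde\tau_0<\mathrm{time}(\tilde\jmath),$$

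$$\text{type II:}\quad \mathrm{time}(j')<\tau_0\le\tilde\tau_0\le\mathrm{time}(\tilde\jmath).$$

In both cases the times differ, so $j'$ lies strictly before $\tilde\jmath$. Keeping the more frequent type gives at least $b/2$ valleys.

*Step 3: summation.* Put $\Gamma=6/\sigma$ and $\beta=(M/n^2)^{1/4}\le1/(16\ell\Lambda^2)$. By Lemma 4, a final word contributes at most its *weight* $\Gamma^m2^{-o}\beta^b$.

Weights multiply across disjoint windows. Let $V_i$ be the largest total weight produced by processing one window of height $i$, not counting its endpoints. The two rules give

$$V_0\le2^{-(\ell-1)/2}+\ell T\Gamma\beta\le\frac1{8\Lambda},\qquad V_i\le(T\Gamma)^f(\beta+V_{i-1}^2).$$

If $V_{i-1}\le1/(8\Lambda)$, then $V_i\le1/(16\Lambda)+1/(64\Lambda)\le1/(8\Lambda)$. Hence $|\mathbb E[w^\top x_L]|\le V_h\le1/(8\Lambda)$. ∎

### 5.3 The lower bound for policy evaluation

**Theorem 3 (Main result).** For every $\eta\in(0,1/2]$ there are $c>0$ and $\Delta_0$ with the following property. Let $\kappa\ge32$, $s\le1/5$ and $\Delta=\sqrt\kappa/s$. Suppose that

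$$\Delta_0\le\Delta\le d^{\,c},\qquad \nu\ge\Delta^{-1/\eta}.$$

Then every algorithm with at most $d^{2-\eta}$ bits of memory that has error $1/(4\sqrt\kappa)$ throughout $\mathcal P(d,\kappa,s,\nu)$ reads at least

$$d\,(\sqrt\kappa/s)^{1-\eta}$$

transitions. This holds even on the subclass with $\gamma=1-5s$ and $\mathbb E[\phi'\phi'^\top]\preceq C$.

*Proof.*

*Step 1: parameters.* Choose $f\ge2$ with $\log f/\log(f+1)\ge1-\eta/2$. Set $\sigma=\Delta^{-1-1/\eta}/10$ and $\Lambda=(6\Delta/\sigma)^f$. Define $\ell$ as in Theorem 2, so that $\ell=O_\eta(\log\Delta)$. Take the largest $h$ for which $L=\ell(f+1)^h-1\le\Delta/150$.

For $\Delta_0$ large, we have $h\ge1$ and

$$\Delta\ge T=f^h\ge\Big(\frac{\Delta}{150\ell(f+1)}\Big)^{1-\eta/2}\ge200\,\Delta^{1-\eta}.$$

Put $n=\lfloor d/(2L)\rfloor\ge d/\Delta$ and $M=\lfloor d^{2-\eta}\rfloor$. Then $M/n^2\le\Delta^2d^{-\eta}$. Since $\Lambda$ is polynomial in $\Delta$, the hypotheses of Theorem 2 hold when $c$ is small enough.

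*Step 2: the instance.* Use $2L$ blocks of dimension $n$, numbered $0,\dots,2L-1$. Let $E_j$ embed $\mathbb R^n$ as block $j$. Extend the chain to $U_1,\dots,U_{2L-1}$, and fix these matrices for now. Let $D$ be the block shift given by $(D\theta)_j=U_j\theta_{j-1}$ and $(D\theta)_0=0$.

To generate a transition, draw a block $j$ uniformly. If $j\ge1$, draw independent standard Gaussian vectors $a,\zeta$ and put

$$\mathbf y=\sqrt{2L}\,E_jU_j(\varrho a+\sigma\zeta),\qquad \mathbf a=\sqrt{2L}\,E_{j-1}a.$$

If $j=0$, let $\mathbf y$ be $\sqrt{2L}$ times a standard Gaussian in block $0$, and let $\mathbf a=0$.

Gaussian conditioning gives

$$\mathbf a=\varrho D^\top\mathbf y+\sigma\mathbf z.$$

Here, given $j\ge1$, the vector $\mathbf z$ is $\sqrt{2L}$ times a standard Gaussian in block $j-1$, independent of $\mathbf y$. It is zero when $j=0$. The vector $\mathbf g=(\mathbf y,\mathbf z)$, with the unused last block of $\mathbf z$ omitted, has identity covariance.

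Put

$$\gamma=1-5s,\qquad t=\sqrt{8/\kappa}\le\tfrac12,\qquad \rho=\frac{\varrho(1-t)}{1-\gamma t},\qquad \theta^\circ=c_1\sum_{j=0}^{2L-1}\rho^jE_jx_j.$$

The constant $c_1>0$ is chosen so that $\|\theta^\circ\|=1/4$. It does not depend on the $U_j$. The transition is

$$\phi=\mathbf y-(1-t)\mathbf a,\qquad \phi'=t\,\mathbf y,\qquad r=(1-\gamma t)\,c_1\,\mathbf y^\top E_0x_0.$$

Since $(I-\rho D)\theta^\circ=c_1E_0x_0$, substitution gives

$$\delta(\theta^\circ)=(1-t)\sigma\,\mathbf z^\top\theta^\circ,\qquad\text{so}\qquad \mathbb E\,\delta(\theta^\circ)^2\le\sigma^2/16. \tag{3}$$

*Step 3: the instance lies in the class.* We have $\mathbb E[\mathbf y\mathbf y^\top]=I$ and $\mathbb E[\mathbf a\mathbf a^\top]\preceq I$. The triangle inequality in $L^2$ gives

$$t^2I\preceq C\preceq H\preceq8I.$$

So (a) holds with $\alpha=1/8$. Also $\mathbb E[\phi'\phi'^\top]=t^2I\preceq C$, so (1) gives (b).

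By (b), (3) and Cauchy–Schwarz,

$$\|\theta^\circ-\theta^*\|_H\le\frac1s\big\|\mathbb E[\phi\,\delta(\theta^\circ)]\big\|_{H^{-1}}\le\frac{\sigma}{4s}=\frac{\Delta^{-1/\eta}}{40\sqrt\kappa}. \tag{4}$$

As $\|\theta^\circ\|_H\le\sqrt8/4$, this gives (d). Together, (3) and (4) also give $\mathbb E\,\delta(\theta^*)^2\le\nu^2$.

The quantities $\phi$, $\psi$ and $r$ are linear in $\mathbf g$, and $H$ dominates the covariances of $\phi$ and $\psi$. Hence $\mathrm{lev}\le2\|\mathbf g\|^2$. Given $j$, the vector $\mathbf g/\sqrt{2L}$ is a standard Gaussian in at most $2n$ coordinates. So every linear function $F$ satisfies

$$\mathbb E[\mathrm{lev}\cdot F(\mathbf g)^2]\le4L(2n+2)\,\mathbb E F(\mathbf g)^2\le8d\,\mathbb EF(\mathbf g)^2.$$

This proves (c) with $\chi=8d$.

*Step 4: reduction to the chain.* Now let the $U_j$ be random. Suppose an $M$-bit algorithm reads $N\le TkL$ transitions.

A protocol simulates $kL$ transitions per round. Its seed supplies the block indices, the matrices $U_j$ for $j>L$, and the transitions of block $0$ and of the blocks beyond $L$. For a block $1\le j\le L$, it uses the next unused columns of $G_{\tau j}$ and $Y_{\tau j}$.

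Each level needs $k/2$ columns per round on average. By Chernoff's bound, the probability that some level ever needs more than $k$ is at most $LTe^{-k/6}\le1/8$. In that event the protocol outputs $0$.

Fix $j\ge L$. Let $w_j$ be the projection of $\hat\theta_j/(c_1\rho^j)$ onto the unit ball. Apply Theorem 2 to the output $(U_j\cdots U_{L+1})^\top w_j$. This gives $\mathbb E[w_j^\top x_j]\le1/8+1/8$. Consequently,

$$\mathbb E\|\hat\theta_j-\theta_j^\circ\|^2\ge(c_1\rho^j)^2\,\mathbb E\|w_j-x_j\|^2\ge\tfrac12\|\theta_j^\circ\|^2.$$

We have $1-\rho\le2(1-\gamma)t+\sigma^2\le31/\Delta$, so $\rho^{2L}\ge1/2$. The blocks $j\ge L$ therefore carry at least a third of $\|\theta^\circ\|^2=1/16$. Thus $\mathbb E\|\hat\theta-\theta^\circ\|^2\ge1/96$.

Using $H\succeq t^2I$ and (4),

$$\big(\mathbb E\|\hat\theta-\theta^*\|_H^2\big)^{1/2}\ge\frac{t}{\sqrt{96}}-\frac1{40\sqrt\kappa}>\frac1{4\sqrt\kappa}.$$

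So the algorithm fails for some choice of the $U_j$. A successful algorithm needs $N>TkL\ge Td/200\ge d\Delta^{1-\eta}$. ∎

The proof rules out even a small constant relative error in the weight vector. It also shows that memory is the only obstacle. With $O(d)$ stored transitions, least squares recovers every $U_j$ to within $O(\sigma)$ in operator norm, with high probability. This gives $\theta^*$ to within $O(\Delta\sigma)$, well below the required error.

Taking $s=1/5$ gives $\gamma=0$. The theorem then says that least-squares regression needs $d\kappa^{(1-\eta)/2}$ samples in this range.

**Corollary 1 (Sample complexity).** In the setting of Theorem 3, let $\epsilon\le\min\{\nu,1/(4\sqrt\kappa)\}$. Every algorithm with at most $d^{2-\eta}$ bits and error $\epsilon$ on $\mathcal P(d,\kappa,s,\nu)$ needs

$$\Omega\Big(d\Big(\frac{\sqrt\kappa}{s}\Big)^{1-\eta}+\frac{d\nu^2}{s^2\epsilon^2}\Big)$$

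transitions. Leapfrog GTD uses

$$O\Big(\Big(\frac{d\sqrt\kappa}{s}+\frac{d\nu^2}{s^2\epsilon^2}\Big)\log\frac1\epsilon\Big).$$

*Proof.* By Theorems 1 and 3, only the second term of the lower bound remains. It follows from Assouad's standard argument.

Take $\phi=\phi'\sim\mathcal N(0,I_d)$, $\gamma=1-2s$ and $r=2s\,\phi^\top\theta^*+\mathcal N(0,\nu^2)$. Draw $\theta^*$ uniformly from $\{\pm4\epsilon/\sqrt d\}^d$. These problems lie in the class.

Changing one sign gives a KL divergence of $128Ns^2\epsilon^2/(d\nu^2)$ between the laws of the data. If this is at most $1/2$, Pinsker's inequality shows that each sign is estimated wrongly with probability at least $1/4$. The mean squared error is then at least $4\epsilon^2$. ∎

Theorem 1 counts real numbers, whereas Theorem 3 counts bits. Appendix A.2 shows that Leapfrog GTD fits within the bit budget.

## 6. Conclusion and Discussion

Off-policy stability does not require squaring the condition number. Independent mini-batches and a constant number of vectors suffice for a conditioning cost of $d\sqrt\kappa/s$ samples. This cost cannot be substantially reduced with $d^{2-\eta}$ bits, whatever buffer, sketch or preconditioner they hold.

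The hard instances satisfy (1), so the expected TD(0) update is stable on them. In terms of $d$, $\kappa$ and $s$, an indefinite TD matrix therefore adds essentially nothing to the worst-case cost.

The results have several limits. The lower bound loses $\eta$ in the exponent and is proved for $\sqrt\kappa/s\le d^{c(\eta)}$. Its instances have a polynomially small but nonzero TD error. The algorithm assumes independent transitions and known bounds in Assumption 1, and we have not evaluated it empirically. Markovian data, adaptation to unknown constants, and lower bounds for larger condition numbers are left open.

## Appendix A

### A.1 Proof of Lemma 3

We use two published results.

- **Gordon's theorem** (Vershynin, 2012, Theorem 5.32). An $a\times b$ standard Gaussian matrix $V$ with $a\ge b$ satisfies $\sqrt a-\sqrt b\le\mathbb E\sigma_{\min}(V)\le\mathbb E\|V\|\le\sqrt a+\sqrt b$.
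- **Hypercontractivity** (Janson, 1997, Theorem 5.10). A polynomial $Y$ of degree $q$ in independent standard Gaussians satisfies $\|Y\|_p\le(p-1)^{q/2}\|Y\|_2$ for $p\ge2$.

(a) Gordon's theorem and $\sqrt k\le\sqrt n/7$ give the first bound. By independence, $\mathbb E\|S_{\tau j}\|\le2(8/7)^2n\le3n$.

For the third bound, condition on $P'=P_{\tau',j+1}$ and $U=U_j$. Write $V=[G_{\tau j}\ Z_{\tau j}]=Q(V^\top V)^{1/2}$, so that $P_{\tau j}=QQ^\top$. The polar factor $Q$ is independent of $V^\top V$. By symmetry, $\mathbb E(V^\top V)^{1/2}=\mu I$, and $\mu\ge\sqrt n-\sqrt{2k}$ by Gordon's theorem.

In an orthonormal basis of the range of $P'$, the matrix $P'UV$ is a $2k\times2k$ standard Gaussian. Jensen's inequality gives

$$\mu\,\mathbb E\|P'UQ\|\le\mathbb E\|P'UV\|\le2\sqrt{2k}.$$

Since $\sqrt{2k}\le\sqrt n/5$, we obtain $\mathbb E\|P'UP_{\tau j}\|\le1/2$.

(b) For each value $a$ of $z$, let $B_a$ be the conditional mean. Put $Y_a=\langle B_a/\|B_a\|_F,\ Z_1\otimes\dots\otimes Z_q\rangle$, with $Y_a=0$ if $B_a=0$. Each $Y_a$ has degree at most $q$ and second moment at most $1$. Also $\|B_a\|_F=\mathbb E[Y_a\mid z=a]$. Therefore

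$$\mathbb E\|B_z\|_F^2\le\mathbb E\max_aY_a^2\le\Big(\sum_a\mathbb E|Y_a|^{2M}\Big)^{1/M}\le2(2M-1)^q\le(4M)^q.\qquad∎$$

### A.2 Finite precision

Work in the range of Corollary 1, with $\nu$ and $1/\epsilon$ at most polynomial in $d$. Rescale the features so that $\alpha=1$. By Assumption 1 and Markov's inequality, there is a bound $B=\mathrm{poly}(d)$ such that all observed vectors $\phi$, $\psi$ and $r\phi$ have norm at most $B$, except with probability $\epsilon^2$. Output $0$ if this bound is ever exceeded.

Otherwise, the algorithm performs $O(i_{\max}KJ)=O(\Delta^2\log d)$ batch updates. Each is an affine map of the stored vectors with coefficients bounded by $\mathrm{poly}(d)$. So each amplifies magnitudes and rounding errors by at most $\mathrm{poly}(d)$. Fixed-point words of $O(\Delta^2\log^2d)$ bits therefore reproduce the output to within $\epsilon$.

The resulting algorithm has error $3\epsilon$ and uses $O(d\Delta^2\log^2d)$ bits. For $c<1/4$ and large $d$, this is less than $d^{2-\eta}$.
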